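# Thompson sampling in almost linear time for every Gaussian posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling over $n$ candidates draws a Gaussian vector and selects its largest coordinate. Drawing the vector requires $\Omega(n^2)$ covariance entries in general, which limits the size of the candidate set. Yi et al. (2024) proposed sampling the winner directly from small submatrices, but their chain can be far from the Thompson distribution. We prove that their goal is attainable. For every Gaussian vector, the location and value of the maximum can be sampled with total variation error $o(1)$ in time $n^{1+o(1)}$. The exponent is optimal, and nothing is assumed about the kernel, input dimension, rank or condition number. Multivariate normal probabilities can be estimated in the same time.

## 1 Introduction

Bayesian optimization (BO) selects evaluations of an expensive function using a Gaussian process (GP) model. Thompson sampling (TS) is a standard selection rule in high dimensions. It is usually run on a finite set of candidates, and the cost of a joint posterior draw keeps this set small.

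Only the winning candidate is ever used. Yi et al. (2024) therefore proposed MCMC-BO, which moves candidates according to pairwise winning probabilities and reads one $2\times2$ covariance block at a time. They note that its stationary law differs from that of TS. This leaves open whether the TS distribution itself can be reached while most of the covariance matrix stays unread.

We show that it can. Our contributions are the following.

- We give a TS algorithm with running time $n^{1+o(1)}$ and vanishing error for arbitrary covariance. Every algorithm needs $\Omega(n)$ entries, and drawing the whole vector needs $\Omega(n^2)$.
- We prove that Gaussian maxima have short witnesses. For every fixed $\eta>0$, a typical winner has *constant* conditional probability of winning after $n^\eta$ suitable linear measurements.
- We estimate the probability of any box under any $n$-dimensional Gaussian law, to additive error $o(1)$, in time $n^{1+o(1)}$.

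## 2 Related Work

Cholesky sampling takes $O(n^3)$ operations, and Krylov methods take $O(n^2)$ per iteration (Pleiss et al., 2020). General methods for normal probabilities also read the whole matrix (Genz, 1992). Pathwise sampling is linear in $n$ but needs a feature approximation of the prior (Wilson et al., 2020). Fan and Pleiss (2026) improve the placement of candidates and retain the joint draw.

The closest works in aim are MCMC-BO, the particle method of Bijl et al. (2016), and LITE (Menet et al., 2025). LITE estimates probabilities of maximality in almost linear time by treating the coordinates as independent. Sublinear access to positive semidefinite matrices suffices for other tasks (Musco and Woodruff, 2017; Bhattacharjee et al., 2026). We know of no earlier almost linear TS algorithm with a guarantee for general covariance.

Our proof borrows several ideas. The witness lemma resembles the junta theorem of Friedgut (1998). It uses the dilation derivative studied by De, Nadimpalli and Servedio (2022), the superconcentration method of Chatterjee (2014), and Ehrhard's inequality in the manner of Paouris and Valettas (2018). Learning from violated constraints follows Clarkson (1995). Our recursion over local maxima is inspired by the clumping heuristic of Aldous (1989) and by the Kirkwood–Salsburg equations, although the local maxima need not be Poisson.

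## 3 Background

### 3.1 Thompson sampling from covariance entries

Let $f\sim\mathcal N(\mu,\Sigma)$ be the posterior on $n$ candidates, with no two coordinates almost surely equal. Write
$$f_z=\mu_z+\langle\phi_z,\xi\rangle,\qquad X=\arg\max_z f_z,\qquad M=\max_z f_z,$$
where $\xi$ has the standard Gaussian law $\gamma$ on $\mathbb R^n$.

An algorithm may read entries of $\mu$ and $\Sigma$, perform exact real arithmetic, and draw uniform or Gaussian variables, each at unit cost. It does not see the vectors $\phi_z$. To *reveal* a coordinate is to draw it from its conditional law given those already revealed.

### 3.2 Gaussian tools

A *measurement rule* observes $\xi$ along orthonormal directions, each chosen using earlier values. The observed values are independent standard normals. If the directions span $F$ and the observed projection is $y$, the conditional law of $\xi$ is the law of
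$$\Pi\xi=y+\operatorname{proj}_{F^\perp}\xi .$$

We use the following results. Here $\Phi$ is the normal distribution function.

**(G1)** For a Gaussian vector $g\in\mathbb R^n$ with unit variances and any mean, $\mathbb P(0<\max g\le t)\le t(\sqrt{2\log n}+2)$. This is Nazarov's inequality (see Chernozhukov et al., 2017).

**(G2)** If $g$ is a convex function, then $s\mapsto\Phi^{-1}(\gamma(g\le s))$ is concave (Ehrhard, 1983). If $B$ is a convex set, then $s\mapsto\gamma(B\cap\{g\le s\})$ is log-concave (Prékopa, 1973).

**(G3)** Let $U_t$ be the Ornstein–Uhlenbeck semigroup. For Lipschitz $g$, we have $\operatorname{Var}g=\int_0^\infty e^{-t}\psi(t)\,dt$, where $\psi(t)=\mathbb E\langle\nabla g,U_t\nabla g\rangle$ is nonincreasing and log-convex. Hypercontractivity gives $\|U_t\mathbf 1_E\|_2^2\le\gamma(E)^{1+\tanh t}$ (see Chatterjee, 2014).

**(G4)** If $h_1,h_2$ are log-concave with $\int h_i\,d\gamma=1$ and $\int xh_i\,d\gamma=0$, then $\int h_1h_2\,d\gamma\ge1$. This is the functional form of the centered Gaussian correlation inequality (Nakamura and Tsuji, 2025, extending Royen, 2014).

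**(G5)** The barycenter $m=\mathbb E[\xi\mid K]$ satisfies $|m|^2\le2\log(1/\gamma(K))$, by Jensen's inequality.

## 4 Algorithm Design

Put $L=\log n$. A probability is *negligible* if it is $n^{-\omega(1)}$. We omit integer roundings.

A *violation sampler* takes the law of a Gaussian vector $h$ and returns an index $Z$ or the symbol $\bot$. It has error $\varepsilon$ if its output can be coupled with $h$ so that, with probability at least $1-\varepsilon$, either $h_Z>0$, or $Z=\bot$ and $h\le0$. We argue by induction on the following statement.

> **H($a$):** Some violation sampler has error $o(1)$, reads $n^{1+a+o(1)}$ entries and uses $n^{1+2a+o(1)}$ operations, uniformly over inputs of size at most $n$.

Cholesky sampling proves H(1). Under H($a$), the frequency of $\bot$ in $L^3$ runs estimates $\mathbb P(h\le0)$ to within $o(1)$, except with negligible probability.

### 4.1 Tournaments

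Each candidate undergoes a trial on its own copy of $f$. The trial has a fixed number of stages. Each stage has a rival set $N$, which may change as coordinates are revealed. Below, $\sigma_z$ is the current conditional standard deviation of $f_z$.

> **Algorithm 1: Trial of $x$, with parameters $q,\eta$**
>
> Reveal $f_x$. In each stage, repeat the following at most $n^{2\eta}$ times.
>
> 1. Estimate the conditional probability that $f_z\le f_x$ for all $z\in N$. If the estimate is at least $2q$, pass this stage.
> 2. Otherwise run the violation sampler on the conditional law of $(f_z-f_x-\sigma_z/L)_{z\in N}$. If it returns $z$, reveal $f_z$ by a fresh draw.
>
> The trial dies if the repetitions run out. It *survives* if it passes every stage.

Inputs to the sampler are padded to size at least $n^\eta$. A *tournament* runs one independent trial for each candidate. A surviving transcript $\omega$ records its candidate $x_\omega$ and the value $u_\omega=f_{x_\omega}$. Let $\lambda$ be the expected counting measure of surviving transcripts.

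*Block stages up to $b$* use the sizes $s=n^\eta,n^{2\eta},\dots$, with the last size capped at $b$. For each $s$, fix a partition of the candidates into $O(n/s)$ blocks of size at most $s$. The rival set of $x$ is its block.

> **Algorithm 2: Thompson sample**
>
> Pool the survivors of $L^3$ tournaments with block stages up to $n$. Weight each by a fresh estimate of $\mathbb P(X=x_\omega\mid\omega)$. Select one in proportion to its weight and return $(x_\omega,u_\omega)$. If there is no positive weight, return anything.

### 4.2 A faster violation sampler

Assume H($a$), with $0<a\le1$, and call its sampler the *old sampler*. Set
$$\beta=a/100,\qquad \eta=a\beta/30,\qquad d=n^{3\eta},\qquad \tau=L^{-2}.$$
The following four steps form **Algorithm 3**. Its target error is $O(\varepsilon)$. The thresholds $q$ and the recursion depth are chosen in Appendix C.

**Step 1: Normalize.** Return any deterministic positive coordinate, and drop the other deterministic coordinates. Scale the rest to unit variance and add independent $\mathcal N(-2\tau\sqrt L,\tau^2)$ noise. Reveal $n^{15\beta}$ coordinates chosen uniformly with replacement.

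Let $-t_z$ be the ratio of conditional mean to conditional standard deviation. While some unrevealed $z$ has $t_z<\sqrt{\beta L}$, reveal it. If any revealed value is positive, return its index at once.

Drop the revealed coordinates and those with $t_z>2\sqrt L$. Center and rescale the rest to $f_z=\langle\phi_z,\xi\rangle$ with $|\phi_z|=\sqrt L/t_z$. A violation now means $f_z>\sqrt L$. If at most $2n^{1-\beta}$ coordinates remain, use the old sampler.

**Step 2: Set aside influential coordinates.** Let $A$ be the remaining set and $S=\varnothing$. Choose a number of rounds uniformly from $\{1,\dots,L^4\}$. In each round, run $d^4$ tournaments on $A$ with block stages up to $n^{1-\beta}$. Move $z$ from $A$ to $S$ if $|\langle\phi_z,\phi_{x_\omega}\rangle|>n^{-2\beta}$ for some survivor.

**Step 3: Estimate.** From now on, $X$ and $M$ refer to $A$. For a polyhedron $B$ and a subspace $F$, define
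$$G(u)=\gamma(M\le u),\qquad V(B,u)=\gamma(B\cap\{M\le u\}),\qquad N_F=\{z\in A:|\operatorname{proj}_F\phi_z|>1/d\}.$$

Trials now have block stages up to $n^{1-\beta}$, followed by one stage against $N_F$. Here $F$ is the current span of the trial's revealed vectors $\phi_z$. For a survivor, let $\Pi_\omega$ be its conditioning map from Section 3.2, and put
$$B_\omega=\{\xi:\ \Pi_\omega\xi\in B,\quad f_z(\Pi_\omega\xi)\le u_\omega\ \text{ for all } z\in N_F\}.$$

Let $\hat\gamma(B)$ be the old sampler's estimate of $\gamma(B)$. Starting from $\hat V_0=0$, define
$$\hat V_j(B,u)=\hat\gamma(B)-L^{-3}\sum_{\omega:\,u_\omega>u}\hat V_{j-1}(B_\omega,u_\omega),\tag{1}$$
clipped to $[0,1]$. The sum runs over the survivors of $L^3$ fresh tournaments, and the recursive calls use independent randomness. We write $\hat V$ for $\hat V_j$ at a sufficiently large constant depth $j$.

**Step 4: Output.** Descend from $2\sqrt{L/\beta}$ to $\sqrt L$ along a grid on which $G$ changes by at most $\varepsilon$ per step. By (G1), $O(L)$ levels suffice. Estimate $G(u)=V(\mathbb R^n,u)$ at each level. Stop at the first $u$ whose estimate is at most $3\varepsilon$, or at $u=\sqrt L$.

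Run the old sampler on $S$, and return its answer unless it is $\bot$. Otherwise let $B^0$ be the event that $S$ has no violation. Pool $L^3$ tournaments, and give each survivor with $u_\omega>u$ the weight
$$\frac{\hat V(B^0_\omega,u_\omega)}{L^3\max\{\hat\gamma(B^0),\varepsilon/2\}}.$$
Normalize the weights if their sum exceeds one. Return $x_\omega$ with probability equal to its weight, and $\bot$ with the remaining probability.

## 5 Convergence Guarantee

**Notation and assumption.** Accuracy parameters and exponents are fixed as $n\to\infty$, and constants may depend on them. All bounds are uniform over the input. A statement with error $O(\varepsilon)$ for every fixed $\varepsilon$ yields error $o(1)$ by letting $\varepsilon$ decrease slowly. This costs a factor $n^{o(1)}$. Expected costs become worst-case costs by aborting at $L$ times their bound.

### 5.1 Overview of Proof

We first show that a typical winner has a short witness. The algorithm does not know this witness, but the rivals revealed in a trial carry information about it. A witness contains little information, so the winner cannot keep failing a stage. Tournaments then reduce the problem to polynomially smaller instances.

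**Lemma 1 (Short witnesses).** *For all $\eta,\varepsilon\in(0,1)$ there is $q_0>0$ with the following property for large $n$. Each $x$ has a measurement rule of at most $n^\eta$ steps, with outcome $W_x$, such that*
$$\sum_x\mathbb P\big(X=x,\ \mathbb P(X=x\mid W_x)<q_0\big)\le\varepsilon .$$

**Lemma 2 (The winner survives).** *Assume H($a$), and fix $\eta,\varepsilon\in(0,1)$. There is $q>0$ such that, for any rival sets, all large $n$ and all events $E$ determined by $\xi$,*
$$\mathbb P(E)-\varepsilon\le\int\mathbb P(E,\ X=x_\omega\mid\omega)\,\lambda(d\omega)\le\mathbb P(E).\tag{2}$$
*In expectation, a tournament with block stages up to $b$ has $O(n/b)$ survivors and reads $n^{1+3\eta+o(1)}b^a$ entries. Its sampler calls use $n^{1+3\eta+o(1)}b^{2a}$ operations.*

**Lemma 3 (Speedup).** *For $0<a\le1$, H($a$) implies H($a-a^2/200$).*

The proofs are in Appendices A, B and C. We count entries of conditional laws as entries too. With $k$ revealed coordinates, each costs $O(k^3)$ operations, given the original entry and the stored covariances with those coordinates.

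**Theorem 4.** *There is an algorithm that, for every $\mu$ and $\Sigma$ as in Section 3.1, runs in time $n^{1+o(1)}$ and returns a pair whose law is within total variation $o(1)$ of the law of $(X,M)$. In the same time, the probability of any box under any Gaussian law on $\mathbb R^n$ can be estimated to within $o(1)$, with high probability.*

*Proof.* The iteration $a\mapsto a-a^2/200$, started at $1$, tends to zero. Hence H($a$) holds for every $a>0$. A box is given by at most $2n$ linear constraints, so its probability can be estimated in time $n^{1+2a+o(1)}$.

Now run Algorithm 2. By Lemma 2, $\lambda$ has bounded mass. Divide the weights by $L^3$, and consider the resulting random measure on pairs $(x_\omega,u_\omega)$. By (2), its mean is within $\varepsilon+o(1)$ of the law of $(X,M)$.

Its total mass is a sum of independent variables in $[0,L^{-3}]$ with bounded total mean. The variance of this mass is therefore $O(L^{-3})$. Normalizing costs at most another $\varepsilon+o(1)$.

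The time is $n^{1+2a+O(\eta)+o(1)}$. Let $a,\eta,\varepsilon$ tend to zero slowly. ∎

### 5.2 Optimality

Take zero means and unit variances. Let one uniformly random candidate be independent of the others, and let the others have mutual correlation $1-n^{-2}$. TS selects the exceptional candidate with probability $1/2-o(1)$. An algorithm reading $o(n)$ entries selects it with probability $o(1)$. Thus $\Omega(n)$ entries are necessary.

All pairwise winning probabilities in this example equal $1/2$. With a symmetric irreducible proposal, the Metropolis chain of MCMC-BO therefore has the uniform stationary law. Its distance from TS is $1/2-o(1)$.

Finally, compare $\Sigma=I$ with the matrix in which one random pair has correlation $1-n^{-10}$. The two Gaussian laws are at distance $1-o(1)$. An algorithm reading $o(n^2)$ entries finds the pair with probability $o(1)$, so it cannot sample accurately from both. Drawing the whole vector therefore requires $\Omega(n^2)$ entries.

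## 6 Conclusion and Future Work

Sampling the winner directly is almost quadratically cheaper than sampling the function, for every Gaussian posterior in the worst-case sense above. This confirms the premise behind MCMC-BO.

The result is asymptotic and uses exact arithmetic. Its constants grow extremely fast as the accuracy improves, and we make no claim of practical speed. A polynomial dependence on $1/\varepsilon$ remains open. The theorem concerns individual TS draws and does not give a new regret rate.

## Appendix A: Short witnesses

**Lemma 5.** *Let $g(\xi)=\max_{z\le n}(\langle a_z,\xi\rangle+b_z)$ with $|a_z|\le1$. For fixed $\eta\in(0,1)$, some measurement rule of at most $n^\eta$ steps has an outcome $W$ with $\operatorname{Var}(g\mid W)\le C_\eta/L$, except with negligible probability.*

*Proof.* Let $Z$ be the first maximizing index. Let $\bar a_z$ be the component of $a_z$ orthogonal to the measured directions. Let $H$ be the conditional expectation of $\bar a_Z\bar a_Z^\top$. While $\|H\|>n^{-\eta/2}$, measure a top eigenvector of $H$.

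Each step lowers $\operatorname{tr}H\in[0,1]$ by $\|H\|$ in conditional expectation. From any state, the expected number of remaining steps is thus at most $n^{\eta/2}$. Repeated use of Markov's inequality shows that exceeding $n^\eta$ steps has negligible probability.

Condition on a stopped outcome, and put $p_z=\mathbb P(Z=z\mid W)$. Choose $t_0$ with $1-\tanh t_0=\eta/4$. Cauchy–Schwarz and (G3) give
$$\psi(2t_0)=\mathbb E\Big|\sum_z\bar a_zU_{t_0}\mathbf 1_{Z=z}\Big|^2\le\|H\|\sum_{p_z>0}\frac{\|U_{t_0}\mathbf 1_{Z=z}\|_2^2}{p_z}\le n^{-\eta/2}\sum_zp_z^{\tanh t_0}\le n^{-\eta/4}.$$
Since $\psi(0)\le1$, log-convexity gives $\psi(t)\le n^{-\eta t/(8t_0)}$ on $[0,2t_0]$. Integrating, the variance is at most $8t_0/(\eta L)+n^{-\eta/4}$. ∎

**Proof of Lemma 1.** Let $K_x=\{X=x\}$. For a cell of positive measure, let $m_x$ be its barycenter. It is an interior point, so we may write
$$K_x=\{g_x\le1\},\qquad g_x(\xi)=\max_z\langle a_z,\xi-m_x\rangle .$$

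*The dilation derivatives have a small sum.* The set $\{g_x\le s\}$ equals $m_x+s(K_x-m_x)$. A change of variables gives
$$\Delta_x:=\frac{d}{ds}\gamma(g_x\le s)\Big|_{s=1}=\int_{K_x}\big(n-|\xi|^2+|m_x|^2\big)\,d\gamma\ \ge0 .$$
The cells partition the space, so the first two terms cancel when summed over $x$. By (G5),
$$\sum_x\Delta_x=\sum_x\gamma(K_x)|m_x|^2\le2L.\tag{3}$$

Cells of measure below $n^{-2}$ have total measure at most $1/n$. Fix any other cell, and drop the subscript $x$.

*A few measurements make all normals short.* Put $\rho=9/\sqrt{\eta L}$. While some $a_z$ has a component of length greater than $\rho$ orthogonal to the earlier choices, choose it. Let $Y_1,\dots,Y_k$ be the corresponding variables $\langle a_z,\xi-m\rangle$.

Given $K$, each $Y_i$ has mean zero and is at most one. Markov's inequality gives $\mathbb P(Y_i\ge-8\mid K)\ge8/9$. Set
$$p=\Phi(-9/\rho)=n^{-\eta/2-o(1)},\qquad T_i=\mathbf 1_{Y_i\le1}\exp(p\mathbf 1_{Y_i\ge-8}).$$

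Under $\gamma$, given its predecessors, $Y_i$ is normal with standard deviation above $\rho$. If its conditional mean is at most $-8$, the conditional expectation of $T_i$ is at most $(1+e^p)/2\le e^{2p/3}$. Otherwise it is at most $(1-p)e^p\le1$. Jensen's inequality now gives
$$n^{-2}e^{8pk/9}\le\mathbb E\prod_iT_i\le e^{2pk/3}.$$
Thus $k\le9L/p\le n^\eta/2$ for large $n$.

Measure the span of the chosen vectors. Then apply Lemma 5 to $g/\rho$, with exponent $\eta/2$. Except with negligible probability, the combined outcome $W$ satisfies $\operatorname{Var}(g\mid W)\le v^2$, where $v=C/L$ and $C$ depends only on $\eta$.

*Small conditional probability forces a large derivative.* For such an outcome, let $D_W(s)=\mathbb P(g\le s\mid W)$. Suppose that $0<D_W(1)<q_0\le1/4$.

By Chebyshev's inequality, $D_W$ rises from at most $1/4$ to at least $3/4$ on an interval of length at most $4v$ contained in $[1,\infty)$. By (G2), the right derivative of $\Phi^{-1}\circ D_W$ at $1$ is therefore at least $1/(4v)$. Since $\Phi'(t)\ge|t|\Phi(t)$ for $t<0$,
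$$D_W'(1+)\ge D_W(1)\,\frac{|\Phi^{-1}(q_0)|}{4v}.$$

Fatou's lemma gives $\mathbb E D_W'(1+)\le\Delta$. Also $D_W(1)=\mathbb P(K\mid W)$. Summing over $x$ and using (3),
$$\sum_x\mathbb P\big(K_x,\ \mathbb P(K_x\mid W_x)<q_0\big)\le\frac{8C}{|\Phi^{-1}(q_0)|}+o(1).$$
A sufficiently small constant $q_0$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

*Noisy witnesses.* Let $\tilde\xi=\sqrt{1-n^{-6}}\,\xi+n^{-3}\zeta$, where $\zeta$ is an independent standard Gaussian. Each pairwise comparison changes with probability $O(n^{-3})$. Hence the maximizer $\tilde X$ for $\tilde\xi$ equals $X$ with probability $1-o(1)$.

Apply the rules of Lemma 1, with error $\varepsilon/3$, to $\tilde\xi$. Pad them to $r=n^\eta$ steps, and call the outcomes $W_x\in\mathbb R^r$. If $\mathbb P(\tilde X=x\mid W_x)\ge q_0$ and $\mathbb P(X=x\mid W_x)<q_0/2$, then
$$\mathbb P(X=x\mid W_x)\le\mathbb P(\tilde X=x\ne X\mid W_x).$$
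It follows that
$$\sum_x\mathbb P\big(X=x,\ \mathbb P(X=x\mid W_x)<q_0/2\big)\le\varepsilon/3+o(1).$$

Fix $x$, and let $\mathcal F_t$ be the history of its trial. The process $Q_t=\mathbb P(X=x\mid W_x,\mathcal F_t)$ is a martingale. Put $q=\varepsilon q_0/48$. Given $W_x$, the probability that $X=x$ and some $Q_t$ falls below $8q$ is at most $8q$. When $Q_0\ge q_0/2$, this is at most $\varepsilon Q_0/3$.

Summed over $x$, the event that $X=x$ and some $Q_t<8q$ thus has probability at most $2\varepsilon/3+o(1)$. To prove (2), it remains to show that dying while all $Q_t\ge8q$ has negligible probability.

*A failed repetition often gives information.* Take $z$ with $\sigma_z>0$, and standardize $f_z$ using its law given $\mathcal F_t$. Given $(W_x,\mathcal F_t)$, this variable has a law $\mathcal N(b_z,1-v_z)$ with $0\le v_z<1$. Call $z$ *informative* if $b_z^2+v_z^2\ge L^{-10}$.

Let $f'$ have the law of $f$ given $\mathcal F_t$, and let $f''$ have its law given $(W_x,\mathcal F_t)$. The second covariance matrix is dominated by the first. We may therefore couple them so that $f'-f''$ is Gaussian, with coordinate means $-b_z\sigma_z$ and variances $v_z\sigma_z^2$.

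Then $f'_x=f''_x$. With probability $1-o(1)$, we also have $|f'_z-f''_z|\le\sigma_z/L$ for every uninformative $z$, including those with $\sigma_z=0$.

Suppose that $Q_t\ge8q$ and that an accurate estimate falls below $2q$. Couple the sampler with $f'$. By (G1), it returns an index with $f'_z>f'_x+\sigma_z/L$ with probability at least $1-2q-o(1)$. Meanwhile, $x$ maximizes $f''$ with probability at least $8q$. When all these events hold, the returned index is informative. So the repetition reveals an informative coordinate with conditional probability at least $5q$.

*The available information is limited.* Let $\Lambda_t$ be the ratio of the density of $W_x$ given $\mathcal F_t$ to its standard Gaussian density. Given $\xi$, the density of $W_x$ is at most $(n^3/\sqrt{2\pi})^r$. Consequently, except with negligible probability,
$$\log\Lambda_t\le3rL+|W_x|^2/2\le4rL\quad\text{for all }t.$$

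By Bayes' rule, $\Lambda_t$ is also the product of the conditional likelihood ratios of the revealed values. The Hellinger affinity between $\mathcal N(0,1)$ and $\mathcal N(b,1-v)$ is
$$\Big(1-\frac{v^2}{(2-v)^2}\Big)^{1/4}\exp\Big(-\frac{b^2}{4(2-v)}\Big)\le e^{-(b^2+v^2)/16}.$$
Therefore $\Lambda_t^{-1/2}\exp\big(\sum(b^2+v^2)/16\big)$, with the sum over revealed coordinates, is a supermartingale in the filtration enlarged by $W_x$.

By the maximal inequality, $\sum(b^2+v^2)=O(rL)$ except with negligible probability. There are then only $O(n^\eta L^{11})$ informative reveals. By Azuma's inequality, $n^{2\eta}$ failed repetitions with $Q_t\ge8q$ would produce at least $qn^{2\eta}$ of them, except with negligible probability. This proves (2), since its middle term equals $\sum_x\mathbb P(E,\ X=x,\ x\text{ survives})$.

*Cost.* A trial that passes a block stage with an accurate estimate has conditional probability at least $q$ of winning its block. Each block has one winner. Hence at most $1/q+o(1)$ trials pass per block in expectation.

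A stage of size $s$ is thus entered by $O(n^{1+\eta}/s)$ trials in expectation. Each makes $n^{2\eta+o(1)}$ calls of size $s$, and needs $O(n^{2\eta}s)$ covariances with its revealed coordinates. Summing over the stages gives the stated bounds. ∎

## Appendix C: Proof of Lemma 3

### C.1 Normalization

With probability $1-o(1)$, all the added noise lies in $[-4\tau\sqrt L,0]$. A violation after adding noise is then an original violation. By (G1), the probability of losing all violations is $O(\tau L)+o(1)$. Dropping the coordinates with $t_z>2\sqrt L$ costs at most $1/n$.

Each reveal in the while loop finds a violation with probability at least $n^{-\beta}$. So the loop takes at most $n^{2\beta}$ steps, except with negligible probability.

Let $\Gamma$ be the conditional covariance before rescaling. Its diagonal is at most $2$. A uniformly random reveal lowers its trace by at least $\|\Gamma\|_{\mathrm{Frob}}^2/(2n)$ in expectation. Conditioning never increases $\|\Gamma\|$, so after the random reveals $\mathbb E\|\Gamma\|^2\le4n^{2-15\beta}$. On the unrevealed coordinates we also have $\Gamma\succeq\tau^2I$.

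The rescaling factors lie in $[1/\sqrt8,\ 1/(\tau\sqrt\beta)]$. With probability $1-o(1)$, we therefore have
$$\tfrac12\le|\phi_z|\le\beta^{-1/2},\qquad \tfrac{\tau^2}{8}I\preceq\operatorname{Cov}(f)\preceq n^{1-7\beta}I.\tag{4}$$

Condition on (4). It implies $|N_F|\le d^3n^{1-7\beta}\le n^{1-6\beta}$ whenever $\dim F\le d$. It also shows that each survivor in Step 2 removes $O(n^{1-3\beta})$ coordinates. Even over all $L^4$ rounds, there are only $n^{\beta+12\eta+o(1)}$ survivors in expectation. Hence $|S|\le n^{1-\beta}$ with probability $1-o(1)$, and $A$ stays nonempty.

### C.2 The maximizer avoids every small subspace

We claim that after Step 2, with probability $1-o(1)$,
$$\sup_{\dim F\le d}\mathbb P(X\in N_F)=o(1).\tag{5}$$

In that step, use Lemma 2 with slowly vanishing error. Let $A_i$ be the set before round $i$, and let $X_i$ be the maximizer on it. Let $\lambda_z$ be the survival probability of $z$ in that round. Then $\sum_z\lambda_z\le n^{\beta+o(1)}$. By (2), for every set $N$,
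$$\mathbb P(X_i\in N)\le o(1)+\sum_{z\in N}\lambda_z .$$

A set of $\lambda$-mass $t$ contains no survivor of the $d^4$ tournaments with probability at most $e^{-d^4t}$. So with probability at least $1-n^{-2}$, every $z\in A_{i+1}$ satisfies
$$\sum_{y:\,|\langle\phi_y,\phi_z\rangle|>n^{-2\beta}}\lambda_y\le3L/d^4 .$$

Put $H=\sum_{z\in A_{i+1}}\lambda_z\phi_z\phi_z^\top$. Its nonzero eigenvalues are those of the matrix $(\lambda_y\langle\phi_y,\phi_z\rangle)_{z,y}$. The row-sum bound gives $\|H\|\le n^{-\beta+o(1)}+O(L/d^4)$. For $N_F\subseteq A_{i+1}$ and $\dim F\le d$, it follows that
$$\sum_{z\in N_F}\lambda_z\le d^3\|H\|=o(1),\qquad\text{so}\qquad \mathbb P(X_{i+1}\in N_F)\le\mathbb P(X_i\notin A_{i+1})+o(1).$$

It remains to bound $\mathbb P(X_i\notin A_{i+1})$ at a random round. Given all other coordinates, $f_z$ is normal with standard deviation at least $\tau/3$. The normal hazard rate is at most $3\sqrt L$ up to $2\sqrt L+1$. Hence the probability that $z$ wins by less than $L^{-3}$ is at most $9L^{-1/2}\mathbb P(z\text{ wins})+n^{-2}$.

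Summing over $z$, the top two values on $A_i$ differ by at least $L^{-3}$ with probability $1-o(1)$. The sets $A_i$ are chosen independently of $f$, so
$$\mathbb E\max_{A_i}f-\mathbb E\max_{A_{i+1}}f\ge L^{-3}\big(\mathbb P(X_i\notin A_{i+1})-o(1)\big).$$
All these expected maxima lie in $[0,O(\sqrt L)]$. The average of $\mathbb P(X_i\notin A_{i+1})$ over $L^4$ rounds is therefore $o(1)$. Markov's inequality proves (5). We now condition on a set $A$ satisfying (5).

### C.3 Three consequences

**Locality.** Suppose that $\dim F\le d$, $y\in F$ and $|y|\le L\sqrt d$. Except with negligible probability, replacing $\xi$ by $\Pi\xi$ changes each $f_z$ with $z\in A\setminus N_F$ by at most $2L/\sqrt d$. By (5) and (G1), uniformly in $u$,
$$\gamma\Big(\{M\le u\}\ \triangle\ \Big\{\max_{z\in A\setminus N_F}f_z(\Pi\xi)\le u\Big\}\Big)=o(1).\tag{6}$$

A trial reveals fewer than $d$ coordinates, so its observed projection has norm at most $L\sqrt d$ except with negligible probability. Outside a set of negligible $\lambda$-mass, we thus have
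$$\mathbb P(B,\ X=x_\omega\mid\omega)=V(B_\omega,u_\omega)+o(1).\tag{7}$$

**Positive correlation.** Uniformly over convex sets $B$ and levels $u$,
$$V(B,u)\ge\gamma(B)G(u)-o(1).\tag{8}$$

To prove this, put $K=\{M\le u\}$. It suffices to treat the case where $\gamma(B)$ and $\gamma(K)$ exceed an arbitrary fixed positive constant. Their barycenters $m_B,m_K$ are then bounded by (G5).

Apply (6) with $F=\operatorname{span}(m_B,m_K)$ and $y=0$. This gives a set $K'$, invariant under translations in $F$, with $\gamma(K\triangle K')=o(1)$. The barycenter of $K'$ is orthogonal to $F$, so $|m_K|=o(1)$.

For $E\in\{B,K\}$, the law of $\xi-m_E$ given $E$ has density
$$h_E(x)=\mathbf 1_E(x+m_E)\,e^{-\langle m_E,x\rangle-|m_E|^2/2}/\gamma(E)$$
with respect to $\gamma$. Both densities satisfy the hypotheses of (G4). In $L^2(\gamma)$, the function $h_B$ is bounded and $h_K=\mathbf 1_{K'}/\gamma(K)+o(1)$. Thus
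$$\mathbb P(\xi-m_B\in K'\mid B)\ge\gamma(K)-o(1).$$
Invariance removes the shift by $m_B$. Replacing $K'$ by $K$ gives (8).

**Contraction.** Let $u_1$ satisfy $G(u_1)=\varepsilon$. There is a function $w:[u_1,\infty)\to[1,C]$, with $C$ depending only on $a,\varepsilon$, such that for all convex $B$ and all $u\ge u_1$,
$$\mathbb E\Big[\frac{w(M)}{G(M)}\mathbf 1_{B}\mathbf 1_{M>u}\Big]\le\tfrac12w(u)\gamma(B)+o(1).\tag{9}$$

First apply Lemma 5 to $\sqrt\beta M$. Some outcome $W$ has conditional variance $O(1/L)$, observed projection of norm at most $L\sqrt d$, and $\mathbb P(M\le u_1\mid W)\ge\varepsilon/2$. Chebyshev's inequality gives $\mathbb P(M\le u_2\mid W)\ge0.9$, where $u_2=u_1+C_1/\sqrt L$ for a constant $C_1$. By (6), $G(u_2)\ge3/4$.

As before, we may assume that $\gamma(B)$ is bounded below. By (G1) and (8), there is a constant $c>0$, independent of that lower bound, with
$$\mathbb P(M\le u_1-c/\sqrt L\mid B)\ge\varepsilon/3 .$$
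This conditional distribution function is log-concave by (G2). Its density on $[u_1,\infty)$ is therefore at most $C_2\sqrt L$, where $C_2=\log(3/\varepsilon)/c$.

Take
$$w(u)=\exp\big(6C_2\varepsilon^{-1}\sqrt L\,(u_2-u)_+\big).$$
By integration, levels in $(u,u_2]$ contribute at most $w(u)\gamma(B)/6$ to (9). By (8), levels above $u_2$ contribute at most $\gamma(B)/3+o(1)$. This proves (9).

### C.4 Accuracy of the recursion

Run the trials of Step 3 with the threshold $q$ that Lemma 2 provides for a fixed error $\delta$. A survivor with accurate estimates has $\gamma((\mathbb R^n)_\omega)\ge q$. If $u_\omega>u_1$, then (7) and (8) give $\mathbb P(X=x_\omega\mid\omega)\ge q\varepsilon-o(1)$. By (2),
$$\lambda(u_\omega>u_1)\le\kappa:=2/(q\varepsilon).\tag{10}$$

Since $\kappa$ is constant, uniform $o(1)$ errors remain $o(1)$ after integration. For $u\ge u_1$, equations (2) and (7) give
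$$\Big|V(B,u)-\gamma(B)+\int_{u_\omega>u}V(B_\omega,u_\omega)\,d\lambda\Big|\le\delta+o(1).\tag{11}$$
Applying (8), then (7), the upper bound in (2), and (9), we also obtain
$$\int_{u_\omega>u}w(u_\omega)\gamma(B_\omega)\,d\lambda\le\int_{u_\omega>u}\frac{w(u_\omega)}{G(u_\omega)}V(B_\omega,u_\omega)\,d\lambda+o(1)\le\tfrac12w(u)\gamma(B)+o(1).\tag{12}$$

We claim that for every fixed $j$ and $\theta>0$, the thresholds at the different depths can be chosen so that, for large $n$ and $u\ge u_1$,
$$\mathbb E|\hat V_j(B,u)-V(B,u)|\le2^{-j}w(u)\gamma(B)+\theta.\tag{13}$$

For $j=0$, this follows from $w\ge1$. For the inductive step, take $\delta=\theta/3$ at the top depth. This fixes $\kappa$. Use the tolerance $\theta/(3\kappa)$ for the calls at depth $j-1$.

With the exact values $V(B_\omega,u_\omega)$, the normalized sum in (1) is an unbiased estimate of the integral in (11). Its variance is at most $\kappa/L^3$. By induction and (12), using estimated values adds an expected error of at most $2^{-j}w(u)\gamma(B)+\theta/3+o(1)$. Together with (11), this proves (13).

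Since $w$ is bounded, constant depth gives any fixed accuracy. By (10), an estimate uses $L^{O(1)}$ tournaments and recursive calls in expectation.

### C.5 Output and cost

In Step 4, use the median of $L$ sufficiently accurate estimates at each level. With probability $1-o(1)$, the search remains in the range $G\ge\varepsilon$, and every estimate is within $\varepsilon$. Indeed, it only continues from a level with $G>2\varepsilon$. The final level satisfies $u=\sqrt L$ or $G(u)\le4\varepsilon$. In both cases $\mathbb P(\sqrt L<M\le u)\le4\varepsilon$.

Consider the following ideal output. It returns the old sampler's index from $S$ if there is one. Otherwise it returns $X$ if $M>u$, and $\bot$ if $M\le u$. Under the old sampler's coupling, this has error at most $4\varepsilon+o(1)$.

If $\gamma(B^0)<\varepsilon$, the second branch has probability at most $\varepsilon+o(1)$. Otherwise, use $\delta=\varepsilon^2$ for the pooled trials and estimator accuracy $\varepsilon^2/\kappa$. By (2) and (7), the expected weights are within $O(\varepsilon)$, in total, of the probabilities $\mathbb P(X=x,M>u\mid B^0)$. Their sum has variance $o(1)$ given $\hat\gamma(B^0)$, so normalization costs $O(\varepsilon)$. Algorithm 3 therefore has error $O(\varepsilon)$.

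The entry counts, up to factors $n^{o(1)}$, are as follows.

| Task | Entries |
|---|---|
| Step 1 and the removals in Step 2 | $n^{1+15\beta}$ |
| All block stages | $n^{1+15\eta+a(1-\beta)}$ |
| Finding $N_F$ in the last stages | $n^{1+\beta+2\eta}$ |
| Sampler calls in the last stages | $n^{\beta+2\eta+(1-6\beta)(1+a)}$ |
| All other calls to the old sampler | $n^{(1-\beta)(1+a)}$ |

For the last row, note that each polyhedron has at most $|S|+O(n^{1-6\beta})$ constraints. Each normal is some $\phi_z$ minus a combination of $O(d)$ revealed vectors. Its covariances can thus be computed from original entries and the stored columns.

Since $15\eta=a\beta/2$, every row is at most $n^{1+a'}$, where
$$a'=a-a\beta/2=a-a^2/200 .$$
Computing a conditional entry takes at most $n^{45\beta+o(1)}\le n^{a'+o(1)}$ operations. The internal work of the old sampler is bounded by the same rows with $a$ replaced by $2a$. The total is therefore $n^{1+2a'+o(1)}$ operations. Letting $\varepsilon$ decrease slowly proves H($a'$). ∎
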